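# On the Impact of Differential Privacy on Fairness in Binary Non-Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much differential privacy must change the predictions, and hence the group fairness, of a classifier that is non-linear in its $p$ parameters. Output perturbation at noise level $\sigma$ is known to preserve predictions whose normalized margin is well above $\sigma$ for linear models, and $\sigma\sqrt p$ for Lipschitz models. We determine, up to constants, the best threshold that any private mechanism can achieve. For scores of degree $k$ in the parameters it is $\sigma\max(1,\sigma\sqrt p)^{k-1}$, and it is attained by adding complex Gaussian noise to the weights. For scores with $r$ bounded derivatives it is $\sigma+(\sigma\sqrt p)^r$. Our lower bounds allow the mechanism to output an arbitrary classifier. They show that privacy can force a disparate impact between groups that have equal sizes and large margins, already for a convolutional network with one filter and any non-affine Lipschitz activation.

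## 1 Introduction

Classifiers that take decisions about people are expected to protect their training data and to serve all demographic groups comparably well. These two requirements interact. Differential privacy is obtained by randomizing training, and in neural networks the resulting errors fall unevenly across groups (Bagdasaryan et al., 2019). A basic question is whether this is a defect of current mechanisms or a consequence of privacy itself.

The available theory explains the impact of privacy through margins. Suppose that Gaussian noise of standard deviation $\sigma$ is added to each of the $p$ parameters of a model. Mangold et al. (2023) bound the change in group fairness by the proportion of examples whose margin, divided by its Lipschitz constant in the parameters, is below roughly $\sigma\sqrt p$. Emelianov and Perrot (2024) prove that for linear models the relevant scale is only $\sigma$, and they leave non-linear models as an open direction.

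The gap matters for large models. Typically $\sigma$ is of order $1/(\varepsilon n)$, where $n$ is the sample size and $\varepsilon$ the privacy parameter. If the factor $\sqrt p$ could always be removed, by a better analysis or a better mechanism, then large margins would protect every group in a model of any size. We show that it cannot, and we find how much of it is necessary.

**Contributions.** We call *critical margin* the smallest normalized margin above which some private mechanism reproduces the non-private predictions. It never exceeds $1$, and below this cap it behaves as follows (Theorem 4.3).

| Dependence of the score on the parameters | Critical margin |
|---|---|
| linear (Emelianov and Perrot, 2024) | $O(\sigma)$ |
| polynomial of degree $k\ge2$ | $\Theta\big(\sigma\max(1,\sigma\sqrt p)^{k-1}\big)$ |
| $r$ bounded derivatives | $\Theta\big(\sigma+(\sigma\sqrt p)^r\big)$ |
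| Lipschitz ($r=1$) | $\Theta(\sigma\sqrt p)$ |

In Section 3, we give the mechanisms and the resulting bounds on group fairness. For polynomial scores, our bound is dimension-free throughout the regime $\sigma\sqrt p\le1$, and it remains informative well beyond it.

In Section 4, we prove the matching lower bounds. In each of them, a simple non-private learner is nearly perfect on two groups of equal size, while every private mechanism is close to random guessing on one of them.

In Section 5, we consider convolutional networks with a single filter. If the label of a group first shows in the $k$-th moment of its patches, then serving this group privately takes about $p^{1/2-1/(2k)}/\varepsilon$ examples, whereas a constant number suffices without privacy. For the ReLU activation, no mechanism improves on the threshold of Mangold et al. (2023) by more than logarithmic factors.

### Related Works

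**Specific mechanisms can be unfair.** Tran et al. (2021) relate the disparate impact of output perturbation and noisy gradient descent to group-wise gradients and Hessians. Xu and Chen (2026) analyze noisy gradient descent on two-layer convolutional ReLU networks and trace its disparate impact to feature strength, clipping and imbalance. These results leave open whether another algorithm could do better.

**Some unfairness is unavoidable.** Sanyal et al. (2022) prove lower bounds for general private learners on long-tailed data, where the harmed group consists of rare subpopulations. Our groups are large and homogeneous, and the obstacle is non-linearity. In the other direction, Bassily et al. (2022) give margin guarantees that do not depend on the input dimension when inputs and weights have bounded norm.

**Gaussian noise can be debiased.** Cancelling bias with imaginary noise goes back to Stefanski (1989), and Calmon et al. (2025) study the debiasing of private statistics. The estimator and the rate that we use for smooth scores are due to Koltchinskii and Zhilova (2021). Their lower bound concerns a single functional estimated from the perturbed parameters. It does not apply to general private mechanisms, which can release any single Lipschitz functional with dimension-free error.

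**Lower bounds rely on fingerprinting.** We build on fingerprinting (Bun et al., 2014), on its score-based form (Cai et al., 2023), and on the repetition argument of Steinke and Ullman (2016). Our distributions and second-moment computations adapt those used for spiked tensors (Montanari et al., 2015) and hidden non-Gaussian directions (Diakonikolas et al., 2017). Closest in spirit are the memorization bounds of Feldman et al. (2025) and of the preprint arXiv:2612.46744. The latter uses scores to prove data processing inequalities, notably for spiked covariance models, and deduces lower bounds for private algorithms. Finally, our exponent $\frac12(1-\frac1k)$ mirrors the one-way communication complexity $p^{1-1/k}$ of hidden hypermatching (Verbin and Yu, 2011), although we use no reduction from it.

## 2 Setting and Notations

A record $z=(x,s,y)$ consists of features, a sensitive attribute and a label $y\in\{-1,1\}$. A dataset $D$ has $n$ records. A model assigns a score $h_\theta(x)$ to each $\theta\in\mathbb R^p$, and its prediction $\hat y(h_\theta,x)$ is the sign of the score, with $\operatorname{sign}(0)=1$. We write $\mathbb B$ and $\mathbb S$ for the Euclidean unit ball and unit sphere of $\mathbb R^p$, and $\Phi$ for the standard normal CDF.

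**Models and margins.** We consider two families of models.

- A model has *degree $k$* if $\theta\mapsto h_\theta(x)$ is a polynomial of degree at most $k$ for every $x$. We let $L(x)$ be its Lipschitz constant on $\mathbb B$. Examples are low-rank factorized classifiers and networks with polynomial activations.
- A model has *smoothness $r$* if the derivatives of $\theta\mapsto h_\theta(x)$ of orders $0,\dots,r-1$ are Lipschitz on $\mathbb R^p$, in operator norm. We let $L(x)$ be the largest of their Lipschitz constants. The case $r=1$ is the assumption of Mangold et al. (2023).

We disregard points with $L(x)=0$, whose prediction does not depend on $\theta$. The *normalized margin* is
$$\alpha(\theta,x,y)=y\,h_\theta(x)/L(x).$$
For $h_\theta(x)=\theta^\top x$, it is the angular margin of Emelianov and Perrot (2024).

**Accuracy and group fairness.** The accuracy of a classifier $h$ under a distribution $\mathcal D$ is denoted by $\mathcal A(h,\mathcal D)$. Given a partition of the population with conditional distributions $\mathcal D_1,\dots,\mathcal D_K$, we consider fairness measures of the form
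$$\mathcal F_j(h)=C_j^0+\sum_{j'=1}^K C_j^{j'}\mathcal A(h,\mathcal D_{j'}),$$
where the constants do not depend on $h$. This covers accuracy parity, equalized odds, equality of opportunity and demographic parity (Mangold et al., 2023).

**Privacy.** Throughout, $\varepsilon\in(0,1)$ and $\delta\in(0,1/2]$. A mechanism $\mathcal M^{\rm priv}$ is $(\varepsilon,\delta)$-private if
$$\mathbf P[\mathcal M^{\rm priv}(D)\in E]\le e^\varepsilon\,\mathbf P[\mathcal M^{\rm priv}(D')\in E]+\delta$$
for all events $E$ and all $D,D'$ that differ in one record. A non-private mechanism $\mathcal M$ maps datasets to $\mathbb B$. It has sensitivity $\Delta$ if $\|\mathcal M(D)-\mathcal M(D')\|\le\Delta$ for all such pairs. We then set
$$\sigma=\Delta\sqrt{2\log(1.25/\delta)}\,/\varepsilon .$$
Output perturbation releases $\mathcal M(D)+\sigma\xi$ with $\xi\sim\mathcal N(0,I_p)$. This release and all its post-processings are $(\varepsilon,\delta)$-private (Dwork and Roth, 2014).

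## 3 Disagreement and Group Fairness of Debiased Private Models

In a non-linear model, centered noise on the parameters biases the score. For example, it shifts $h_\theta(x)=\|\theta\|^2-x$ by $\sigma^2p$ on average. Imaginary noise of the same size cancels this bias. Writing $\theta=\mathcal M(D)$, we define *complex output perturbation* by
$$h^{\rm priv}(x)=\operatorname{Re}\,h_{\theta+\sigma(\xi+\mathrm i\xi')}(x),\qquad \xi,\xi'\sim\mathcal N(0,I_p)\text{ independent}.$$
This is a post-processing of output perturbation, and a prediction costs one evaluation of the model in complex arithmetic. All proofs are in Appendix A.

**Theorem 3.1.** *Consider a model of degree $k$ and let $\tau=6\sigma\max(1,2k^2\sigma\sqrt p)^{k-1}$. For every dataset and every example, complex output perturbation satisfies*
$$\mathbf P\big[\hat y(h^{\rm priv},x)\ne\hat y(h_\theta,x)\big]\le\exp\Big(2-\big(|\alpha(\theta,x,y)|/\tau\big)^{2/k}\Big).$$

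For fixed $k$ and $\sigma\sqrt p\le1$, we have $\tau=O(\sigma)$, as for linear models. Moreover, $\tau$ remains small as long as $\sigma\ll p^{-1/2+1/(2k)}$.

For smooth models, we use a randomized form of the estimator of Koltchinskii and Zhilova (2021). With independent $\xi_1,\dots,\xi_r\sim\mathcal N(0,I_p)$, let
$$h^{\rm priv}(x)=\sum_{j=1}^r(-1)^{j-1}\binom rj\,h_{\theta+\sigma(\xi_1+\dots+\xi_j)}(x).$$
This is a post-processing of $\theta+\sigma\xi_1$.

**Lemma 3.2.** *For a model of smoothness $r$, this classifier disagrees with $h_\theta$ at $x$ with probability at most $\exp(2-\alpha(\theta,x,y)^2/\tau^2)$, where $\tau=2(\sigma\sqrt p)^r+2^{r+2}\sqrt r\,\sigma$.*

Both results lead to a bound on group fairness.

**Theorem 3.3.** *Let $h^{\rm priv}$ and $\tau$ be as in Theorem 3.1, or as in Lemma 3.2 with $k=1$. Let $\zeta,\eta\in(0,1)$. With probability at least $1-\zeta$ over the noise, for all $j$,*
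$$|\mathcal F_j(h^{\rm priv})-\mathcal F_j(h_\theta)|\le\sum_{j'=1}^K|C_j^{j'}|\left(\mathbf P_{\mathcal D_{j'}}\Big[|\alpha(\theta,X,Y)|\le\tau\big(2+\log\tfrac K{\zeta\eta}\big)^{k/2}\Big]+\eta\right).$$

This has the form of the bound of Mangold et al. (2023), with $\tau$ in place of $\sigma\sqrt p$. The dimension is still present in $\tau$. The next section shows that no mechanism can remove it.

## 4 Group Fairness of Arbitrary Private Models

We now let the private mechanism use the whole dataset and unlimited computation. It may output any classifier, including a randomized one that uses the sensitive attribute.

### 4.1 Unavoidable Disparate Impact

We consider families of distributions $(\mathcal D^u)_{u\in\mathbb S}$, indexed by an unknown direction that is shared by all groups. Groups are equally likely, and labels are balanced within each group. Fix $\eta\in(0,1/2)$.

- $\mathcal M$ *has margin $\gamma$ on group $s$* if, for every $u$, we have $\alpha(\mathcal M(D),X,Y)\ge\gamma$ with probability at least $1-\eta$. Here $D\sim(\mathcal D^u)^n$, and $(X,Y)$ is a fresh example of group $s$.
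- Group $s$ is *lost to privacy* if every $(\varepsilon,\delta)$-private mechanism has expected accuracy at most $1/2+\eta$ on it, when $u$ is uniform on $\mathbb S$ and $D\sim(\mathcal D^u)^n$. In particular, each mechanism fails for some fixed $u$.

We assume that
$$n\delta\sqrt{\log(1/\delta)}\le\eta\varepsilon/20. \tag{1}$$
This condition does not involve $p$. It holds for $\delta=1/n^2$ once $\varepsilon n\ge29\sqrt{\log n}/\eta$.

**Theorem 4.1.** *Let $k\ge2$. There are $c,C>0$, depending only on $k$ and $\eta$, such that the following holds under (1) whenever $n,p\ge C$ and $\varepsilon n\le c\sqrt p$. There exist a model of degree $k$, a mechanism $\mathcal M$ of sensitivity $C/n$ and a family with two groups such that:*

1. *$\mathcal M$ has margin $c$ on group 1, and margin $c\min\big(1,\,p^{(k-1)/2}/(\varepsilon n)^k\big)$ on group 2.*
2. *Group 2 is lost to privacy.*

**Theorem 4.2.** *Let $r\ge1$. There are $c,C>0$, depending only on $r$ and $\eta$, such that the following holds under (1) whenever $n,p\ge C$, $\varepsilon n\le c\sqrt p$ and $R\in(0,1]$. There exist a model of smoothness $r$, a mechanism $\mathcal M$ of sensitivity $CR/n$ and a family with two groups such that:*

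1. *$\mathcal M$ has margin $cR$ on group 1, and margin $cR^r$ on group 2.*
2. *Group 2 is lost to privacy.*

In both theorems, $\mathcal M$ is a projected mean of clipped vectors, so it minimizes a strongly convex empirical risk.

To read these results in terms of fairness, take accuracy parity, $\mathcal F_2(h)=\mathcal A(h,\mathcal D_2)-\mathcal A(h,\mathcal D)$. The non-private model has $\mathbf E\mathcal A\ge1-\eta$ and $\mathbf E|\mathcal F_2|\le\eta$. Every private mechanism instead satisfies
$$\mathbf E\big[\mathcal A(h^{\rm priv},\mathcal D)-|\mathcal F_2(h^{\rm priv})|\big]\le\tfrac12+\eta .$$
Thus, essentially all accuracy above chance is paid for in unfairness. On group 1 the model is linear, and ordinary output perturbation is accurate once $\varepsilon n\gg\sqrt{\log(1/\delta)}$. A private mechanism can then approach parity only by giving up on this group as well. When $\varepsilon n\le p^{1/2-1/(2k)}$, Theorem 4.1 shows that this happens although both groups have constant margins.

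The proofs have two steps. We first show that privacy lets a mechanism move a typical direction by only about $\varepsilon n/\sqrt p$, in the sense that no Lipschitz function that it outputs can detect more. We then show that, for every classifier, the directions $u$ at which it serves group 2 are farther than this from a typical direction.

### 4.2 The Critical Margin

Fix $p,\Delta,\varepsilon,\delta$ and a class of models. The *critical margin* $\tau^*$ is the infimum of the numbers $\gamma$ with the following property. For every model in the class, every $n$ and every $\mathcal M$ of sensitivity $\Delta$, some $(\varepsilon,\delta)$-private mechanism has disagreement probability at most $1/10$, on every dataset and at every example with $|\alpha|\ge\gamma$.

**Theorem 4.3.** *Assume that $\delta\le(\varepsilon/p)^3$, $p\ge C\log(1/\delta)$ and $\Delta\log(1/\delta)\le\varepsilon$. Then*
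$$\tau^*\asymp\begin{cases}\min\big(1,\ \sigma\max(1,\sigma\sqrt p)^{k-1}\big)&\text{for models of degree }k\ge2,\\[2pt] \min\big(1,\ \sigma+(\sigma\sqrt p)^r\big)&\text{for models of smoothness }r\ge1,\end{cases}$$
*where $C$ and the implied constants depend only on $k$ or $r$.*

No logarithmic factor is lost, including the $\sqrt{\log(1/\delta)}$ inside $\sigma$. The theorem concerns the worst model of each class. We next show that the same obstacle appears in a familiar architecture.

## 5 Using the Bounds for Convolutional Networks

Let $x=(x_1,\dots,x_m)$ consist of $m$ patches in $\mathbb R^p$, and let $\varphi$ be a $1$-Lipschitz activation. With $G\sim\mathcal N(0,1)$, the network with one filter and average pooling is
$$h_\theta(x)=\frac1m\sum_{j=1}^m\varphi(\theta^\top x_j)-\mathbf E\varphi(G).$$
We treat it as a model of smoothness $1$. We take $m=\lfloor\kappa p\rfloor$, where $\kappa=\eta^3/16000$.

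A *profile* is a $C^1$ function $\psi:\mathbb R\to[-\frac12,\frac12]$ with bounded derivative, such that $\mathbf E\psi(G)=0$ and $\mathbf E[\varphi(G)\psi(G)]>0$. In a group with profile $\psi$, the patches of an example with label $y$ are independent, with density $1+y\psi(u^\top\cdot)$ with respect to $\mathcal N(0,I_p)$.

The *exponent* of $\psi$ is the least $k$ such that $\mathbf E[G^k\psi(G)]\neq0$. It is the order of the first moment of a patch that depends on the label, in analogy with the information exponent of Ben Arous et al. (2021).

**Theorem 5.1.** *If $\varphi$ is not affine, then profiles of every exponent exist. Fix $K$ groups whose profiles have exponents $k_1=1,k_2,\dots,k_K$. There are $c,C>0$, depending only on $\eta$, $\varphi$ and the profiles, such that for $n,p\ge C$:*

1. *A mechanism $\mathcal M$ of sensitivity $C/n$ has margin $c$ on every group.*
2. *Under (1), every group $s$ with $k_s\ge2$ and $\varepsilon n\le c\,p^{1/2-1/(2k_s)}$ is lost to privacy.*
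3. *A single private mechanism, whose classifier uses the sensitive attribute, has expected accuracy at least $1-\eta$ on every group $s$ with $\varepsilon n\ge C\,p^{1/2-1/(2k_s)}\sqrt{\log(1/\delta)}$.*

Without privacy, a constant number of examples serves all groups. With privacy, they are served one after another, as $\varepsilon n$ passes $1,p^{1/4},p^{1/3},p^{3/8},\dots$. Neither the sizes of the groups nor their margins predict this order.

For the ReLU, a profile that depends on $p$ reaches the end of this scale.

**Theorem 5.2.** *Let $\varphi=\max(0,\cdot)$. There are $c,C>0$, depending only on $\eta$, such that for $p\ge C$ there are two profiles with the following properties.*

1. *If $n\ge C\log^2p$, a mechanism of sensitivity $C\log(p)/n$ has margin $c/\log p$ on both groups.*
2. *If (1) holds and $\varepsilon n\le c\sqrt{p/\log p}$, then group 2 is lost to privacy.*

When $\varepsilon n$ is of order $\sqrt{p/\log p}$, the lost group has margin of order $(\Delta/\varepsilon)\sqrt p/\log^{5/2}p$. Since the ReLU is homogeneous, rescaling $\theta$ and the constant term gives the same relation at every smaller $\Delta$. The threshold $\sigma\sqrt p$ is therefore optimal, up to logarithmic factors, for a network with one filter.

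## 6 Conclusion and Discussion

We determined the margin that a prediction needs in order to survive differential privacy, for polynomial, smooth and Lipschitz models. The dimension-free behavior of linear models extends to polynomials of fixed degree exactly as long as $\sigma\sqrt p=O(1)$, and it fails for ReLU networks. Below the critical margin, privacy alone can reduce a large group to random guessing.

**Limitations and perspectives.** Our upper bounds assume a stable non-private learner, and their classifiers lie outside the original model class. Our lower bounds use synthetic distributions, and the inputs in Theorem 4.2 have exponential size. The patches in Section 5 have norm about $\sqrt p$, so these results do not conflict with guarantees for inputs of bounded norm. It remains open whether the logarithms in Theorem 5.2 are needed, and whether the exponent of a group can be estimated on real data to anticipate disparate impact.

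## A Proofs

We write $\mu$ for the uniform probability measure on $\mathbb S$, and we set $\Lambda=\log(1/\delta)$, $\beta=\eta/2$ and $\kappa=\beta^3/2000$.

### A.1 Technical Lemmas

We use the following known facts.

- **(F1)** If a real polynomial of degree at most $k$ is bounded by $1$ in absolute value on $\mathbb B$, then its gradient has norm at most $k^2$ on $\mathbb B$ (Kellogg, 1928).
- **(F2)** A polynomial $P$ of degree at most $k$ in Gaussian variables satisfies $\|P\|_{L^q}\le(q-1)^{k/2}\|P\|_{L^2}$ for $q\ge2$ (Janson, 1997, Chapter 5).
- **(F3)** Let $\mathcal L$ be the Laplace–Beltrami operator of $\mathbb S$, with $p\ge3$. Then $\operatorname{Lip}(e^{w\mathcal L}F)\le e^{-(p-2)w}\operatorname{Lip}(F)$ for $w\ge0$ (Bakry et al., 2014, Section 3.2). Hence, for Lipschitz $F$, the function $\Psi_F=\int_0^\infty(e^{w\mathcal L}F-\mu(F))\,dw$ solves $-\mathcal L\Psi_F=F-\mu(F)$ and satisfies $\|\nabla\Psi_F\|\le\operatorname{Lip}(F)/(p-2)$.
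- **(F4)** For a unit vector $e$, we have $\mu\{v:|v^\top e|>w\}\le2e^{-pw^2/2}$ (Ball, 1997). A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $w$ with probability at most $e^{-w^2/2}$.
- **(F5)** A standard Gaussian $m\times p$ matrix has expected operator norm at most $\sqrt m+\sqrt p$ (Vershynin, 2018). A standard Gaussian tensor in $(\mathbb R^p)^{\otimes k}$ has expected operator norm at most $2\sqrt{2kp\log(1+4k)}$, by taking a $1/(2k)$-net in each argument.

A family is *$J$-regular* if its members have positive densities $\mathsf d_u$ with respect to a common measure, these densities are $C^1$ in $u$, and
$$\mathbf E_{Z\sim\mathcal D^u}\exp\langle\nabla_u\log\mathsf d_u(Z),v\rangle\le\exp(Jp\|v\|^2/2)\qquad\text{for all }u\in\mathbb S,\ v\perp u .$$
Gradients in $u$ are taken along the sphere. The first lemma is the only place where the lower bounds use privacy.

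**Lemma A.1.** *Let $p\ge4$, let the family be $J$-regular, and draw $U\sim\mu$ and $D\sim(\mathcal D^U)^n$. Consider a mechanism that outputs a $(1/t)$-Lipschitz function $F:\mathbb S\to[0,1]$. Assume one of the following.*

*(a) The mechanism is $(\varepsilon,\delta)$-private and (1) holds. Set $N=\varepsilon n$.*

*(b) The mechanism repeats each record $q=\lfloor\Lambda/(2\varepsilon)\rfloor\ge1$ times and runs an $(\varepsilon,\delta)$-private mechanism on the result, and $3nq\sqrt\delta\le\beta$. Set $N=n\sqrt\Lambda$.*

*Then $\mathbf E[F(U)-\mu(F)]\le6N\sqrt{J/p}\,/t+\beta$.*

*Proof.* The posterior density of $U$ is $\varpi_D(u)\propto\prod_i\mathsf d_u(z_i)$. By (F3) and integration by parts,
$$\int(F-\mu(F))\,\varpi_D\,d\mu=\int\langle\nabla\Psi_F,\nabla\varpi_D\rangle\,d\mu=\sum_{i=1}^nT_i(D,F),$$
where
$$T_i(D,F)=\int\langle\nabla\Psi_F(u),\nabla_u\log\mathsf d_u(z_i)\rangle\,\varpi_D(u)\,d\mu(u).$$
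Write $T_i=T_i(D,F)$. The identity shows that $\sum_iT_i\le1$. Since $F$ and $U$ are independent given $D$, the quantity to bound equals $\mathbf E\sum_iT_i$.

Let $F'$ be the output when $z_i$ is replaced by a fixed record, and let $T_i'=T_i(D,F')$. As $F'$ and $U$ are also independent given $D$,
$$T_i'=\mathbf E\big[\langle\nabla\Psi_{F'}(U),\nabla_u\log\mathsf d_U(Z_i)\rangle\ \big|\ D,F'\big].$$
Given $(U,F')$, the record $Z_i$ has law $\mathcal D^U$. Jensen's inequality, regularity and the bound $\|\nabla\Psi_{F'}\|\le2/(pt)$ therefore give
$$\mathbf Ee^{wT_i'}\le e^{w^2\nu^2/2}\quad\text{for all }w\in\mathbb R,\qquad\nu=2\sqrt{J/p}\,/t .$$
Hence $\mathbf ET_i'=0$ and $\mathbf E|T_i'|\le\nu$. With $b=\nu\sqrt{2\Lambda}\ge\nu$, we also have $\mathbf P[|T_i'|>b]\le2\delta$. Let $B$ be the event that $|T_i|>b$ for some $i$.

*Case (a).* Conditionally on $D$, the laws of $T_i$ and $T_i'$ satisfy the privacy inequality in both directions, so they also do unconditionally. This gives $\mathbf P[B]\le n(2e+1)\delta\le7n\delta$. Let a bar denote clipping to $[-b,b]$. Then
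$$|\mathbf E\bar T_i'|\le\int_b^\infty2e^{-w^2/(2\nu^2)}dw\le2b\delta .$$
Applying privacy to the positive and negative parts separately, with $e^\varepsilon-1\le2\varepsilon$, we obtain
$$\mathbf E\bar T_i\le\mathbf E\bar T_i'+2\varepsilon\,\mathbf E|\bar T_i'|+2b\delta\le2\varepsilon\nu+4b\delta .$$
Finally, $\sum_iT_i\le\sum_i\bar T_i+(1+nb)\mathbf 1_B$. Using (1),
$$\mathbf E\sum_iT_i\le2\varepsilon n\nu+11n^2b\delta+7n\delta\le3N\nu+\beta .$$

*Case (b).* Group privacy and $e^{q\varepsilon}\le\delta^{-1/2}$ give $\mathbf P[|T_i|>b]\le e^{q\varepsilon}(2\delta+q\delta)\le3q\sqrt\delta$. Since $\sum_iT_i\le nb+\mathbf 1_B$, we get $\mathbf E\sum_iT_i\le\sqrt2N\nu+\beta$. ∎

Now fix a group. Suppose that its features, given the label $y$, have density $\ell_{u,y}$ with respect to a probability measure $Q$ that depends on neither $u$ nor $y$. Let $w_u=(\ell_{u,1}-\ell_{u,-1})/2$. A classifier with expected prediction $f(x)\in[-1,1]$ has accuracy $\frac12+\frac12\langle f,w_u\rangle_Q$ on this group.

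We say that the group is *hidden at scale $t$* if
$$\|\mathbf E\,w_{\pi(V)}\|_{L^2(Q)}<\beta$$
whenever $V$ is uniform on a set $A\subseteq\mathbb S$ with $\mu(A)\ge\beta$, and $\pi:A\to\mathbb S$ is measurable with $\|\pi(v)-v\|\le t$ for all $v$.

**Lemma A.2.** *Suppose that a group of a $J$-regular family is hidden at scale $t$. If a mechanism that outputs a classifier satisfies (a) or (b) of Lemma A.1 with $N\le\beta t\sqrt{p/J}/6$, then its expected accuracy on this group is at most $1/2+\eta$.*

*Proof.* For a classifier $f$, let $E_f=\{u:\langle f,w_u\rangle_Q\ge\beta\}$. This set is closed, by Scheffé's lemma. Let $A$ be the set of points within distance $t$ of $E_f$, and let $\pi$ select a nearest point of $E_f$ measurably. If $\mu(A)\ge\beta$, then
$$\beta\le\langle f,\mathbf Ew_{\pi(V)}\rangle_Q\le\|\mathbf Ew_{\pi(V)}\|_{L^2(Q)}<\beta,$$
which is impossible. Hence $F=\max(0,1-\operatorname{dist}(\cdot,E_f)/t)$ satisfies $\mu(F)\le\mu(A)<\beta$, where $F=0$ if $E_f$ is empty.

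The function $F$ is a post-processing of $f$, and $\langle f,w_u\rangle_Q\le\beta+F(u)$ for all $u$. Lemma A.1 gives $\mathbf E\langle f,w_U\rangle_Q\le4\beta=2\eta$. ∎

The next lemma rests on a geometric observation. Moving two independent typical directions by $t$ changes their inner product by about $t^2$, and not by $t$.

**Lemma A.3.** *Suppose that $\langle w_u,w_{u'}\rangle_Q\le\exp(\Gamma(|u^\top u'|))-1$ for all $u,u'$, where $\Gamma$ is non-decreasing. If $\Gamma(2t^2)\le\kappa$ and $\Gamma(\rho)\le\kappa(1+p\rho^2)$ on $[0,1]$, then the group is hidden at scale $t$.*

*Proof.* Let $V,V'$ be independent and uniform on $A$, and let $U=\pi(V)$ and $U'=\pi(V')$. We have
$$U^\top U'=(U-V)^\top(U'-V')+V^\top U'+U^\top V'-V^\top V' .$$
Thus $|U^\top U'|\le t^2+W$, where $W=|V^\top U'|+|U^\top V'|+|V^\top V'|$. In each term of $W$, one vector has density at most $1/\beta$ with respect to $\mu$, and the other is an independent unit vector. By (F4),
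$$\mathbf P[W^2>w]\le(6/\beta)\,e^{-pw/18}.$$
If $W\le t^2$, then $\Gamma(|U^\top U'|)\le\kappa$. Otherwise $|U^\top U'|\le2W$. In both cases, $\Gamma(|U^\top U'|)\le\kappa+4\kappa pW^2$. Integrating the tail, with $\kappa\le1/144$, gives $\mathbf Ee^{4\kappa pW^2}\le1+864\kappa/\beta$. Therefore
$$\|\mathbf Ew_U\|_{L^2(Q)}^2=\mathbf E\langle w_U,w_{U'}\rangle_Q\le e^\kappa(1+864\kappa/\beta)-1<\beta^2 .\qquad∎$$

The last lemma provides our non-private mechanisms.

**Lemma A.4.** *Let $W(z)\in\mathbb R^p$ satisfy $\mathbf E_{\mathcal D^u}W=u$ and $\mathbf E_{\mathcal D^u}\|W\|^2\le H$, and let $d>0$. Let $\mathcal M$ clip each $W(z_i)$ to norm $H/d$, average the results and project onto $\mathbb B$. Then $\mathcal M$ has sensitivity $2H/(dn)$, and $\mathbf E\|\mathcal M(D)-u\|\le2d$ for $n\ge H/d^2$.*

*Proof.* The projection is a contraction that fixes $u$, and one record moves the average by at most $2H/(dn)$. Clipping creates a bias of at most $\mathbf E[\|W\|\mathbf 1_{\|W\|>H/d}]\le d$. The average has total variance at most $H/n\le d^2$. ∎

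### A.2 Proof of Theorem 3.1

Fix $x$, and write $h(\theta)=h_\theta(x)$ and $L=L(x)$. Every derivative of $h$ along a unit vector is bounded by $L$ on $\mathbb B$. Applying (F1) repeatedly gives $\|\nabla^jh(\theta)\|_{\rm op}\le k^{2(j-1)}L$. The tensor $\nabla^jh(\theta)$ consists of $p^{j-1}$ vectors, each of norm at most its operator norm. Hence
$$\|\nabla^jh(\theta)\|_F^2\le(k^4p)^{j-1}L^2 .$$

Let $\chi=\xi+\mathrm i\xi'$. The monomials $\chi^a$, for $a\in\mathbb N^p$, are orthogonal, and $\mathbf E|\chi^a|^2=2^{|a|}a!$. Let $P=h^{\rm priv}(x)-h(\theta)$. By Taylor's formula,
$$\mathbf EP^2\le\mathbf E|h(\theta+\sigma\chi)-h(\theta)|^2=\sum_{j=1}^k\frac{(2\sigma^2)^j}{j!}\|\nabla^jh(\theta)\|_F^2\le2\sigma^2L^2\sum_{j=1}^k\frac{(2k^4\sigma^2p)^{j-1}}{j!}.$$
Since $e\sqrt{2(e-1)}<6$, we obtain $\|P\|_{L^2}\le L\tau/e$.

Disagreement requires $|P|\ge L|\alpha|$. Let $q=(|\alpha|/\tau)^{2/k}$. If $q<2$, the claim is trivial. Otherwise, by Markov's inequality and (F2),
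$$\mathbf P\big[|P|\ge L|\alpha|\big]\le\Big(\frac{q^{k/2}\tau}{e|\alpha|}\Big)^q=e^{-q}.\qquad∎$$

### A.3 Proof of Lemma 3.2

Let $\mathcal Th(\theta)=\mathbf Eh(\theta+\sigma\xi)$. The binomial formula gives $\mathbf Eh^{\rm priv}(x)=h(\theta)-(I-\mathcal T)^rh(\theta)$. The term $(\mathcal T-I)^rh(\theta)$ is the expected $r$-fold finite difference of $h$ with increments $\sigma\xi_1,\dots,\sigma\xi_r$. Its absolute value is thus at most $L\prod_j\mathbf E\|\sigma\xi_j\|\le L(\sigma\sqrt p)^r$.

The claim is trivial if $|\alpha|\le\tau$. Otherwise, disagreement requires $|h^{\rm priv}(x)-\mathbf Eh^{\rm priv}(x)|\ge L|\alpha|/2$. As a function of $(\xi_1,\dots,\xi_r)$, the score $h^{\rm priv}(x)$ is $2^r\sqrt r\,\sigma L$-Lipschitz. By (F4), the probability is at most $2\exp(-\alpha^2/(8r4^r\sigma^2))\le2\exp(-\alpha^2/\tau^2)$. ∎

### A.4 Proof of Theorem 3.3

An example whose absolute margin exceeds the stated threshold has disagreement probability at most $\zeta\eta/K$. By Fubini's theorem and Markov's inequality, the $\mathcal D_{j'}$-mass of such examples on which the two classifiers disagree exceeds $\eta$ with probability at most $\zeta/K$. We take a union bound over $j'$. The change in $\mathcal A(\cdot,\mathcal D_{j'})$ is at most the total mass of disagreement, and the triangle inequality concludes. ∎

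### A.5 Proof of Theorem 4.1

**Construction.** Let $x=(a,T)\in\mathbb R^p\times(\mathbb R^p)^{\otimes k}$ and $h_\theta(x)=a^\top\theta+\langle T,\theta^{\otimes k}\rangle$. With $N=\varepsilon n$, set
$$t=6N\sqrt{k/p}\,/\beta,\qquad\lambda^2=\kappa\min\big(p,(2t^2)^{-k}\big).$$
Let the vector $g$ and the tensor $\Xi$ have independent standard Gaussian entries.

- In group 1, $a=y\sqrt p\,u+g$ and $T=0$.
- In group 2, $a=0$ and $T=y\lambda u^{\otimes k}+\Xi$.

**Group 2 is lost.** The derivative of $u^{\otimes k}$ along $v\perp u$ is a sum of $k$ orthogonal tensors of norm $\|v\|$. The score along $v$ is therefore a centered Gaussian, of variance $p\|v\|^2$ in group 1 and $k\lambda^2\|v\|^2$ in group 2. So the family is $k$-regular.

Let $Q$ be the law of $\Xi$. Then $\langle\ell_{u,y},\ell_{u',y'}\rangle_Q=\exp(yy'\lambda^2(u^\top u')^k)$, and hence
$$\langle w_u,w_{u'}\rangle_Q=\sinh\big(\lambda^2(u^\top u')^k\big).$$
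Lemma A.3 applies with $\Gamma(\rho)=\lambda^2\rho^k$, because $k\ge2$. Lemma A.2 then applies by the choice of $t$.

**Margins.** Apply Lemma A.4 with $W=2ya/\sqrt p$, $H=4$ and $d=\eta/(12k)$. With probability at least $1-\eta/3$, the output $\theta$ satisfies $\|\theta-u\|\le1/(2k)$, and then $(\theta^\top u)^k\ge1/2$.

For a fresh example of group 2, $yh_\theta(x)$ is then Gaussian with mean at least $\lambda/2$ and variance at most $1$. The assumptions $p\ge C$ and $N\le c\sqrt p$ make $\lambda$ large enough that $\Phi(-\lambda/4)\le\eta/3$. Moreover, $L(x)\le k(\lambda+\|\Xi\|_{\rm op})$. By (F5) and Markov's inequality, this is at most $C'\sqrt p$ with probability at least $1-\eta/3$, where $C'$ depends only on $k$ and $\eta$.

Thus $\mathcal M$ has margin $\lambda/(4C'\sqrt p)$ on group 2, which is the stated order. The same argument, for a tensor of order $1$ with signal $\sqrt p$, gives a constant margin on group 1. ∎

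### A.6 Proof of Theorem 4.2

**Construction.** Let $\mathsf b(v)$ be a fixed smooth function of $\|v\|^2$, equal to $1$ for $\|v\|\le1/4$ and to $0$ for $\|v\|\ge1/3$. The operator norms of its derivatives are bounded independently of $p$. An input consists of $a\in\mathbb R^p$ and a finite list of pairs $(c_l,e_l)\in\mathbb R^p\times\{-1,1\}$, and
$$h_\theta(x)=a^\top\theta+\sum_le_l\,\mathsf b(\theta/R-c_l).$$
In group 1, the list is empty and $a$ is as in Section A.5.

In group 2, $a=0$ and the list has $M=\lceil e^{p/100}\rceil$ entries. For a uniform index $I$, set $(u_I,e_I)=(u,y)$. The other pairs $(u_l,e_l)$ are independent and uniform on $\mathbb S\times\{-1,1\}$. Finally, $c_l=u_l+g_l/(10\sqrt p)$, with independent standard Gaussian vectors $g_l$.

**Margins.** Let $\theta=R\theta_0$, where $\theta_0$ is the output of the mechanism of Section A.5 with $d=\eta/120$. As before, this gives margin $cR$ on group 1, and $\|\theta_0-u\|\le1/20$ with probability at least $1-\eta/3$.

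By (F4), outside an event of probability $Me^{-p/2}+M^2e^{-p/32}$, which tends to $0$, we have $\|g_l\|\le2\sqrt p$ and $u_l^\top u_{l'}\le1/4$ for all $l\ne l'$. Then $\|c_l-c_{l'}\|\ge\sqrt{3/2}-2/5>2/3$. The bumps thus have disjoint supports, and $L(x)\le C_rR^{-r}$. Also $\|\theta_0-c_I\|\le1/4$, so $yh_\theta(x)=1$. The margin on group 2 is at least $R^r/C_r$.

**Group 2 is lost.** If $I$ were observed, the score along $v$ would be $10\sqrt p\,g_I^\top v$. The actual score is its conditional expectation given the record. By Jensen's inequality, the family is $100$-regular.

Let $\mathsf n_u$ be the density of $\mathcal N(u,I_p/(100p))$, and let $\bar{\mathsf n}=\int\mathsf n_v\,d\mu(v)$. Under $Q$, let the $c_l$ have density $\bar{\mathsf n}$ and the $e_l$ be uniform, all independently. Then $w_u=M^{-1}\sum_le_l\,\mathsf n_u(c_l)/\bar{\mathsf n}(c_l)$. The terms of this sum are orthogonal, so by the Cauchy–Schwarz inequality,
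$$\|\mathbf Ew_{\pi(V)}\|^2_{L^2(Q)}=\frac1{M\mu(A)^2}\int_{\mathbb R^p}\frac{\big(\int_A\mathsf n_{\pi(v)}\,d\mu(v)\big)^2}{\bar{\mathsf n}}\le\frac1{M\mu(A)^2}\int_A\Big(\int_{\mathbb R^p}\frac{\mathsf n_{\pi(v)}^2}{\mathsf n_v}\Big)d\mu(v)\le\frac{e^{100pt^2}}{M\beta}.$$
For $t=1/200$ and large $p$, this is less than $\beta^2$. The group is therefore hidden at a constant scale, and Lemma A.2 applies for $N\le c\sqrt p$. ∎

### A.7 Proof of Theorem 4.3

**Upper bounds.** These follow from Theorem 3.1 and Lemma 3.2. The cap at $1$ holds because the data-independent classifier $h_0$ agrees with $h_\theta$ whenever $|\alpha|>1$.

**Reduction.** Take $\eta=1/10$. Suppose that $\mathcal M$ has margin $\gamma$ on group 2. A mechanism that disagrees with probability at most $1/10$ whenever $|\alpha|\ge\gamma$ then has expected accuracy at least $0.81$ on this group. So a bound of $0.6$ on the accuracy of all private mechanisms implies $\tau^*\ge\gamma$.

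We use datasets made of $n$ independent records, each repeated $q=\lfloor\Lambda/(2\varepsilon)\rfloor\asymp\Lambda/\varepsilon$ times. Repetition leaves the output of the clipped mean unchanged and divides its sensitivity by $q$.

Whenever $N=n\sqrt\Lambda\le\sqrt p$, the bounds $\Lambda\delta\le2\delta^{2/3}\le2\varepsilon^2/p^2$ give $3nq\sqrt\delta\le3/\sqrt p\le\beta$. Case (b) of Lemma A.1 then applies, and Sections A.5 and A.6 hold with this value of $N$. Let $c_1\le1\le C_1$ denote their constants. Recall that $\sigma\asymp\Delta\sqrt\Lambda/\varepsilon$.

**Smooth and linear models.** Take $n=\lfloor c_1\sqrt{p/\Lambda}\rfloor$, which is at least $C_1$ because $p\ge C\Lambda$. Let
$$R=\min(1,nq\Delta/C_1)\asymp\min(1,\sigma\sqrt p).$$
The mechanism of Section A.6 then has sensitivity $\Delta$. Hence $\tau^*\gtrsim\min(1,\sigma\sqrt p)^r$ for models of smoothness $r$.

Next, use the construction of Section A.5 with $k=1$. Choose a constant $\lambda$ with $\Phi(-\lambda/4)\le\eta/3$, and a constant $t$ with $2\lambda^2t^2=\kappa$. For large $p$, the family is $1$-regular and $\Gamma(\rho)=\lambda^2\rho\le\kappa(1+p\rho^2)$. After adjusting $c_1$ and $C_1$, Lemmas A.3 and A.2 apply. Multiplying the output of $\mathcal M$ by $R$ gives sensitivity $\Delta$ and a margin of order $R/\sqrt p$.

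This model is linear, so it belongs to every class. Thus $\tau^*\gtrsim\min(p^{-1/2},\sigma)$ in all cases. This completes the proof for smooth models, and for polynomial models when $\sigma\sqrt p$ is bounded by a constant.

**Polynomial models.** Take $n=\lceil C_1/(q\Delta)\rceil$. Since $q\Delta\le1/2$, we have $n\ge C_1$ and $N\asymp1/\sigma$. If $\sigma\sqrt p$ exceeds a large enough constant, then $N\le c_1\sqrt p$. Section A.5 now gives sensitivity $\Delta$ and $\tau^*\gtrsim\min(1,\sigma^kp^{(k-1)/2})$. ∎

### A.8 Proof of Theorem 5.1

**Existence of profiles.** A Lipschitz function that is not affine is not a polynomial. Hence the functionals $\psi\mapsto\mathbf E[G^j\psi(G)]$, for $0\le j\le k$, and $\psi\mapsto\mathbf E[\varphi(G)\psi(G)]$ are linearly independent on smooth compactly supported functions. Some $\psi$ therefore gives them the values $0,\dots,0,1,1$. A small positive multiple of $\psi$ is a profile of exponent $k$.

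**Part 1.** Let $\mathrm{He}_k$ be the monic Hermite polynomial of degree $k$. Set
$$a_s=\mathbf E[\mathrm{He}_{k_s}(G)\psi_s(G)]\neq0,\qquad b=\min_s\mathbf E[\varphi(G)\psi_s(G)]\in(0,\tfrac12].$$
The statistic $W=(K/a_1)\,\mathbf 1_{s=1}\,y\,m^{-1}\sum_jx_j$ has mean $u$. Its second moment is at most $H=K(1+3p/(2ma_1^2))$.

Let $X$ be the matrix whose rows are the patches. Then $L(x)\le\|X\|_{\rm op}/\sqrt m$. The matrix $X$ is standard Gaussian on $u^\perp$, and $\mathbf E\|Xu\|^2\le3m/2$. By (F5), $\mathbf EL(x)\le3+\sqrt{p/m}$. So $L(x)\le L_0:=3(3+\sqrt{p/m})/\eta$ with probability at least $1-\eta/3$.

In every group, $yh_u(x)$ has mean at least $b$ and variance at most $3/(2m)$. If $m\ge18/(\eta b^2)$, it is at least $b/2$ with probability at least $1-\eta/3$.

Apply Lemma A.4 with $d=\eta b/(24L_0)$. Then $\|\theta-u\|\le b/(4L_0)$ with probability at least $1-\eta/3$. On the intersection of the three events,
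$$\alpha(\theta,x,y)\ge\frac{yh_u(x)}{L(x)}-\|\theta-u\|\ge\frac b{4L_0}.$$
In summary, we obtain margin $cb$ and sensitivity $C/(bn)$ for $n,p\ge C/b^2$, where $c$ and $C$ depend only on $\eta$, $K$ and $a_1$.

**Part 2.** The score along $v\perp u$ is
$$\sum_{j=1}^m\frac{y\,\psi_s'(u^\top x_j)}{1+y\psi_s(u^\top x_j)}\;v^\top x_j .$$
Given $s$, $y$ and the projections $u^\top x_j$, it is a centered Gaussian of variance at most $4m\|\psi_s'\|_\infty^2\|v\|^2$. The family is thus $J$-regular with $J=4\max_s\|\psi_s'\|_\infty^2$.

Let $Q$ be the standard Gaussian measure. Let $\mathsf c(\rho)=\mathbf E[\psi_s(G)\psi_s(G')]$, where $G$ and $G'$ are jointly Gaussian and standard with correlation $\rho=u^\top u'$. Since the patches are independent,
$$\langle w_u,w_{u'}\rangle_Q=\frac{(1+\mathsf c(\rho))^m-(1-\mathsf c(\rho))^m}2\le e^{m|\mathsf c(\rho)|}-1. \tag{2}$$
The Hermite expansion of $\psi_s$ starts at degree $k_s$, so $|\mathsf c(\rho)|\le|\rho|^{k_s}$. Lemma A.3 applies with $\Gamma(\rho)=m\rho^{k_s}$ and $t=p^{-1/(2k_s)}/\sqrt2$. Lemma A.2 concludes.

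**Part 3.** Release $\tilde\theta=(\theta+\sigma\xi)/\|\theta+\sigma\xi\|$, and let $\rho=\tilde\theta^\top u$. On group $s$, with $k=k_s$, predict the sign of $a_s\sum_j\mathrm{He}_k(\tilde\theta^\top x_j)$.

Given $\tilde\theta$ and $y$, the variables $y\,\mathrm{He}_k(\tilde\theta^\top x_j)$ are independent, with mean $a_s\rho^k$ and variance at most $3k!/2$. If $\rho>0$, Chebyshev's inequality bounds the error by $3k!/(2ma_s^2\rho^{2k})$.

The assumption on $n$ gives $\sigma\le c'p^{1/(2k)-1/2}$, where $c'$ can be made as small as needed by increasing $C$. With probability at least $1-2\eta/3$, we then have $\|\theta-u\|\le1/4$, $\sigma|\xi^\top u|\le1/4$ and $\|\xi\|\le2\sqrt p$. On this event,
$$\rho\ge\frac1{2+4c'p^{1/(2k)}},$$
so the error is at most $\eta/3$ for small $c'$ and large $p$. ∎

### A.9 Proof of Theorem 5.2

Let $\psi_1$ be a fixed profile of exponent $1$, and let
$$\psi_2(z)=\tfrac14\big(e^{-\omega^2/2}-\cos\omega z\big),\qquad\omega^2=2\log p .$$
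This function is centered and bounded by $1/2$, and $\|\psi_2'\|_\infty\le\omega/4$.

Let $f(z)=ze^{-z^2/2}/\sqrt{2\pi}$. Two integrations by parts give
$$\mathbf E[\varphi(G)\cos\omega G]=\int_0^\infty f(z)\cos(\omega z)\,dz=-\frac1{\omega^2}\Big(\frac1{\sqrt{2\pi}}+\int_0^\infty f''(z)\cos(\omega z)\,dz\Big).$$
The last integral tends to $0$ by the Riemann–Lebesgue lemma. Hence $\mathbf E[\varphi(G)\psi_2(G)]\ge c/\log p$ for large $p$. The first claim follows from Part 1 of Section A.8, with $b$ of order at least $1/\log p$.

For the second claim, the family is $J$-regular with $J=O(\log p)$, and a direct computation gives
$$\mathsf c(\rho)=\tfrac1{16}\,e^{-\omega^2}\big(\cosh(\omega^2\rho)-1\big).$$
This is a power series in $\rho^2$ with non-negative coefficients and no constant term. It is therefore non-decreasing for $\rho\ge0$, and $\mathsf c(\rho)\le\mathsf c(1)\rho^2\le\rho^2$ on $[0,1]$. Moreover, $\mathsf c(1/2)\le e^{-\omega^2/2}=1/p$.

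By (2), Lemma A.3 applies with $\Gamma=m\,\mathsf c$ and $t=1/2$. By Lemma A.2, group 2 is lost to privacy whenever $\varepsilon n\le c\sqrt{p/\log p}$. ∎
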